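# Learning the Metric of $k$-NN Regression by Leave-One-Out Cross-Validation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time method that learns the distance function of $k$-nearest neighbours ($k$-NN) regression from leave-one-out cross-validation (LOOCV) scores. Suppose that the $d$-dimensional input consists of a fixed number of relevant directions and an independent remainder. Its distribution is unknown, may be non-Gaussian, and satisfies a concentration condition. We prove that the method finds all relevant directions, and makes $k$-NN regression consistent, once the sample size satisfies $n\gg d^{\ell/2}+d\log^2 d$. Here $\ell$ is the polynomial degree needed to detect a new direction given those already found. The exponent $\ell/2$ matches the low-degree lower bound known for Gaussian inputs. The proof rests on an exact identity: a suitable average of the LOOCV scores over $k$ is a U-statistic of bounded order.

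## 1 Introduction

$k$-NN regression (Stone, 1977) is consistent for every distribution in a fixed dimension, but its worst-case sample requirement grows exponentially with the dimension (Györfi et al., 2002). If the output depends on only a few directions, a distance function that ignores the others removes this difficulty. The problem is to find that distance function from data.

LOOCV is the natural criterion. Azadkia (2019) analyses it for choosing $k$. Kanagawa (2024) shows that it can be computed from a single fit, and proposes using this to optimise the distance function too. Smooth surrogates of LOOCV have long served that purpose in practice (Lowe, 1995; Goldberger et al., 2004; Weinberger and Tesauro, 2007).

It is not clear that such a search can succeed. The LOOCV score is a piecewise constant function of the metric, and the search must start from metrics under which $k$-NN predicts almost nothing. Conn and Li (2017) prove adaptivity for kernel regression with a cross-validated bandwidth matrix, but their result concerns a global minimiser. Zhou and Cannings (2024), following Cannings and Samworth (2017), aggregate random projections according to their validation errors. Their theory bounds the cost of using finitely many projections and leaves the statistical error open. For kernel ridge regression, Zhu et al. (2026) obtain subspace recovery from gradient outer products.

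The benchmark comes from estimators designed for special input distributions. For Gaussian inputs, Damian et al. (2024, 2025) recover the relevant directions from order $d^{\max(1,\ell/2)}$ observations using Hermite tensors, where $\ell$ is the *leap* defined in Section 2. They also prove that low-degree polynomial methods cannot improve the exponent $\ell/2$. Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric inputs using spherical harmonics. Vempala and Xiao (2011) posed the problem for an unknown input distribution that factorises over the relevant and irrelevant subspaces. Their finite-sample guarantees take the irrelevant part to be Gaussian and estimate full moment tensors.

This paper shows that *LOOCV for ordinary $k$-NN regression learns the metric in polynomial time from $n\gg d^{\ell/2}+d\log^2d$ observations, for every factorising model with concentrated inputs, without knowledge of the input distribution* (Theorem 2 and Corollary 1 in Section 4). This includes models in which some directions become visible only after others have been found. We know of no published method, based on nearest neighbours or not, that attains this exponent in this generality.

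Section 2 gives the setting and the U-statistic identity. Section 3 determines the gradient of LOOCV with respect to the metric, and Section 4 uses it to learn the metric. Section 5 discusses the leap and the assumptions, and Section 6 concludes.

## 2 $k$-NN Regression and LOOCV with a Variable Metric

We observe $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R^M$ with $\|y\|\le1$. The regression function is $\mu(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $P_S$ for the orthogonal projection onto a subspace $S$.

### 2.1 Regression with Few Relevant Directions

**Assumption 1 (Factorisation).** There is a subspace $S$ of dimension at most $r$ such that, with $u=P_Sx$, the remainder $v=x-u$ is independent of $(u,y)$.

**Assumption 2 (Concentration).** We have $\mathbb Ex=0$ and $\operatorname{Cov}(x)\succeq I/K$. Every $1$-Lipschitz function $F$ satisfies $\|F(x)-\mathbb EF(x)\|_{L^q}\le Kq$ for all $q\ge1$.

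The last condition holds if $u$ has an exponential moment and $v$ satisfies a Poincaré inequality (Ledoux, 2001). Thus $u$ may be discrete or multimodal, and $v$ may be strongly log-concave or a Lipschitz image of a Gaussian vector. The coordinates of $v$ need not be independent.

When $d\to\infty$, we keep fixed $r$, $K$ and the law of $(u,y)$ in orthonormal coordinates of $S$. The position of $S$ and the law of $v$ may vary arbitrarily.

The **leap** is the least $\ell$ with the following property. For every subspace $R\subsetneq S$, there is a polynomial $\pi$ of degree at most $\ell$ such that
$$
\mathbb E\big[\pi\big((P_S-P_R)x\big)\mid y,\,P_Rx\big]\quad\text{is not almost surely constant.}\tag{1}
$$
Section 5 shows that the leap is finite whenever $S$ is minimal, and that for Gaussian inputs it is the generative leap of Damian et al. (2025).

### 2.2 LOOCV Averaged over $k$

LOOCV will be applied to outputs in $[-1,1]$. For a matrix $A$, we use the cosine distance
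$$
d_A(x,x')=\left\|\frac{Ax}{\|Ax\|}-\frac{Ax'}{\|Ax'\|}\right\|,\qquad 0/0:=0.
$$
Throughout, ties are broken by independent uniform marks attached to the observations. Let $R_{il}\in\{1,\dots,n-1\}$ be the rank of $x_l$ as a neighbour of $x_i$, for $l\ne i$. The LOOCV score is
$$
{\rm LOOCV}(k,A)=\frac1{nk^2}\sum_{i=1}^n\Big(\sum_{l:\,R_{il}\le k}(y_l-y_i)\Big)^2.\tag{2}
$$
Including $l=i$ does not change the inner sum. This is the identity of Kanagawa (2024): $k^2\,{\rm LOOCV}(k,A)$ equals $(k+1)^2$ times the training error of $(k+1)$-NN.

This suggests summing $k^2\,{\rm LOOCV}(k,A)$ over $k$. Fix an integer $4\le p\le n$ and define
$$
L(A)=\sum_{k=1}^{n-2}\alpha_k\,{\rm LOOCV}(k,A),\qquad \alpha_k\propto k^2\binom{n-2-k}{p-4},\qquad\sum_k\alpha_k=1.
$$
Given the distances, one sort per observation computes $L(A)$ in time $O(n^2\log n)$.

In a tuple of observations, let $y_1$ be the output of the first member. Let $y_{(1)}$ and $y_{(2)}$ be the outputs of its nearest and second nearest neighbours within the tuple.

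**Lemma 1.** *Let $U$ be the average of $(y_{(1)}-y_1)(y_{(2)}-y_1)$ over all $p$-tuples of distinct observations. Let $U'$ be the average of $(y_{(1)}-y_1)^2$ over all such $(p-1)$-tuples. Then*
$$
L(A)=(1-\tau)U+\tau U',\qquad \tau=\frac{p-1}{2n-p+1}.
$$

*Proof.* Expand the square in (2) and put $R=\max(R_{il},R_{il'})$. Before normalisation, $(y_l-y_i)(y_{l'}-y_i)/n$ receives the weight
$$
\sum_{k=R}^{n-2}\binom{n-2-k}{p-4}=\binom{n-1-R}{p-3}.
$$
This counts the sets of $p-3$ observations ranked after both $l$ and $l'$. Hence the terms with $l\ne l'$ sum to $2\binom{n-1}{p-1}U$, and those with $l=l'$ sum to $\binom{n-1}{p-2}U'$. Replacing every difference $y_l-y_i$ by $1$ shows that the normalising constant is $2\binom{n-1}{p-1}+\binom{n-1}{p-2}$. Division gives the claim. ∎

The weights $\alpha_k$ favour $k$ of order $n/p$, yet each term of $L(A)$ involves at most $p$ observations. The kernel of $U$ also appears in residual variance estimation (Liitiäinen et al., 2008).

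## 3 The Gradient of LOOCV with Respect to the Metric

Our method works in successively smaller subspaces, so we now call the input dimension $D$. Let $m=\lceil\gamma D\rceil$ for a constant $\gamma\in(0,1)$, and let $A\in\mathbb R^{m\times D}$ have independent standard normal entries. For a bounded function $F$, define
$$
\mathcal G[F]=\tfrac12\,\mathbb E_A\big[F(A)(A^\top A-mI)\big].
$$
By differentiating the Gaussian density, this is the gradient at $\Sigma=I$ of $\Sigma\mapsto\mathbb E_AF(A\Sigma^{1/2})$. From $N$ independent copies of $A$, we estimate the descent direction $-\mathcal G[L]$ by
$$
\widehat G=-\frac1{2N}\sum_{s=1}^NL(A_s)(A_s^\top A_s-mI).\tag{3}
$$
The matrix $\widehat G$ uses the data only through LOOCV scores. Random smoothing of a loss has been used for Gaussian single-index models by Damian et al. (2023).

Later, the outputs will involve estimated directions and will therefore depend slightly on $v$. The next assumption allows for this. Fix $1\le j\le\ell$.

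**Assumption 3 (Order $j$, perturbation $\delta$).** The input $x\in\mathbb R^D$ satisfies Assumption 2. Moreover, $x=u+v$ and $y=y^\circ+\Delta$, where $y,y^\circ\in[-1,1]$ and:

1. $v$ is independent of $(u,y^\circ)$, $u$ lies in a subspace of dimension at most $r$, and $\|u\|_{L^q}\le Kq$ for all $q\ge1$;
2. $\operatorname{Cov}(y^\circ,u^{\otimes h})=0$ for $1\le h<j$;
3. $\|\Delta\|_{L^4}\le\delta\le2$, and $\operatorname{Cov}(\Delta,x)=0$ if $j\ge2$.

Here $u$ and $v$ need not be orthogonal, so the assumption is preserved by projecting $x$ onto any fixed subspace. Define the tensor $T$ and the symmetric matrix $\Lambda$ by
$$
T=\operatorname{Cov}(y^\circ,u^{\otimes j}),\qquad w^\top\Lambda w=\|T(w,\cdot,\dots,\cdot)\|^2 .
$$
Then $\Lambda\succeq0$ has rank at most $r$ and bounded trace. We will show that $\widehat G$ approximates a positive multiple of $\Lambda$.

Constants $C$ may depend on $K,r,\ell,p,\gamma$. We write $X\prec b$ if $\|X\|_{L^q}\le C_qb$ for every $q$. Since LOOCV is unchanged by shifting the outputs, in this section we centre $y^\circ$ and $\Delta$. This affects only constants.

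### 3.1 A Smooth Formula

Take independent observations $z_1,\dots,z_p$ with inputs $x_1,\dots,x_p$. Fix a smooth positive function $\chi$ on $[0,\infty)$ with $\chi(s)\le s^{-1/2}$, and with equality for $s\ge1/(4K)$. Put
$$
\Theta(x)=\chi(\|x\|^2/D)\,\frac{x}{\sqrt D},\qquad\theta_e=\Theta(x_e),\qquad\xi_{ef}=\sqrt m\,\langle\theta_e,\theta_f\rangle\quad(e\ne f).
$$
Then $\|\Theta\|\le1$, and the $h$-th derivative of $\Theta$ has norm at most $C_hD^{-h/2}$ as a multilinear map. Also, $x\mapsto\chi(\|x\|^2/D)$ is $CD^{-1/2}$-Lipschitz. For every unit vector $w$ independent of $z_e$,
$$
\langle\theta_e,w\rangle\prec D^{-1/2}.\tag{4}
$$
In particular, $\xi_{ef}\prec1$. We write $\xi=(\xi_{ef})_{e<f}$ and $\partial_{ef}=\partial_{fe}=\partial/\partial\xi_{ef}$.

**Lemma 2.** *Let $m\ge2$. Let $\omega\in[-1,1]$ be a function of the order in which $d_A$ ranks $x_2,\dots,x_p$ as neighbours of $x_1$. There is a bounded smooth function $\Omega$, whose derivatives are bounded in terms of $p$ and their order only, such that*
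$$
\Psi=\frac12\sum_{e\ne f}\partial_{ef}\Omega(\xi)\big(\sqrt m\,\theta_e\theta_f^\top-\xi_{ef}\,\theta_e\theta_e^\top\big)\tag{5}
$$
*satisfies $\|\mathcal G[\omega]-\Psi\|\prec D^{-B}$ for every fixed $B$.*

*Proof.* For numbers $|\rho_{ef}|\le1/(2p)$, take an $m\times p$ matrix with independent centred Gaussian rows, of unit variances and correlations $\rho_{ef}$. The row covariance is at least $I/2$, and the cosine ranking of the columns has no ties almost surely. Let $\Omega_0(\sqrt m\rho)$ be the expectation of $\omega$ for this ranking. Obtain $\Omega$ by multiplying $\Omega_0$ by a smooth cutoff in $\rho$ that is supported in $\{\max|\rho_{ef}|<1/(2p)\}$ and equals $1$ when $\max|\rho_{ef}|\le1/(4p)$.

Each derivative of $\Omega_0$ is the expectation of $\omega$ times a polynomial in derivatives of the log-likelihood. A log-likelihood derivative of order $h$ is $m^{-h/2}$ times a sum of $m$ independent variables with bounded moments, and these variables are centred when $h=1$. It is therefore bounded in every $L^q$. This proves the derivative bounds.

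Suppose that $\|x_e\|^2\ge D/(4K)$ and $|\langle\theta_e,\theta_f\rangle|<1/(4p)$ for all $e\ne f$. Since $d_A$ ignores lengths, for $\Sigma$ near $I$ we have
$$
\mathbb E_A\,\omega(A\Sigma^{1/2})=\Omega\bigg(\Big(\frac{\sqrt m\;x_e^\top\Sigma x_f}{(x_e^\top\Sigma x_e)^{1/2}(x_f^\top\Sigma x_f)^{1/2}}\Big)_{e<f}\bigg).
$$
Differentiating at $I$ gives $\mathcal G[\omega]=\Psi$.

The supposition fails with probability smaller than any power of $1/D$. This follows from (4), the bound $\mathbb E\|x\|^2\ge D/K$, and the concentration of $\|x\|$. Both matrices are always bounded by a fixed polynomial in $D$, so the claim follows. ∎

### 3.2 The Signal

Fix a unit vector $w$ and write $\psi=w^\top\Psi w$. Let $\mathbb E_c$ denote integration over $z_c$ alone. All bounds below are uniform in $w$.

**Lemma 3.** *Under Assumption 3, the following hold for $a\ne c$.*

*(a) $\|\Psi w\|\prec1$ and $\psi\prec D^{-1/2}$.*

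*(b) $\|\mathbb E_c[y_c^\circ\Psi w]\|\prec D^{-(j-1)/2}$ and $\mathbb E_c[y_c^\circ\psi]\prec D^{-j/2}$.*

*(c) Let $\chi_a=\chi(\|v_a\|^2/D)$, and let $\xi^\circ$ be $\xi$ with $x_a,x_c$ replaced by $v_a,v_c$. Then*
$$
\mathbb E[y_a^\circ y_c^\circ\psi]=\frac{(\sqrt m/D)^j}{(j-1)!}\,\mathbb E\big[(\chi_a\chi_c)^j\,\partial_{ac}^j\Omega(\xi^\circ)\big]\,w^\top\Lambda w+O(D^{-(j+1)/2}).
$$

*Proof.* Part (a) follows from (4) and (5).

For the other parts, replace $x_a$ by $v_a+su_a$ and $x_c$ by $v_c+tu_c$, with $s,t\in[0,1]$. The bound (4) holds uniformly in $s,t$. Let $\theta_e^{(h)}$ be the $h$-th derivative of $\theta_e$ in its own parameter, which is zero if $h\ge1$ and $e\notin\{a,c\}$. Put $\bar h=\max(h,1)$. The derivative bounds for $\Theta$ and (4) give, for $e\ne f$,
$$
\begin{gathered}
\|\theta_e^{(h)}\|\prec D^{-h/2},\qquad\langle\theta_e^{(h)},w\rangle\prec D^{-\bar h/2},\\
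\sqrt m\,\langle\theta_e^{(h)},\theta_f^{(h')}\rangle\prec D^{-(\bar h+\bar h'-1)/2}\quad\text{if }h+h'\ge1.
\end{gathered}\tag{6}
$$

For (b), an $h$-th derivative of $\xi_{ef}$ in $t$ is $\prec D^{-h/2}$. The product and chain rules, with (6), give
$$
\|\partial_t^j\Psi w\|\prec D^{-(j-1)/2},\qquad\partial_t^j\psi\prec D^{-j/2}.
$$
The Taylor polynomial of degree $j-1$ at $t=0$ is a polynomial of degree less than $j$ in $u_c$. Its coefficients are independent of $(u_c,y_c^\circ)$. It therefore vanishes when integrated against $y_c^\circ$, and the integral form of the remainder gives (b).

For (c), apply this cancellation in both variables:
$$
\mathbb E[y_a^\circ y_c^\circ\psi]=\int_0^1\!\!\int_0^1\frac{(1-s)^{j-1}(1-t)^{j-1}}{(j-1)!^2}\,\mathbb E\big[y_a^\circ y_c^\circ\,\partial_s^j\partial_t^j\psi\big]\,ds\,dt.\tag{7}
$$
Expand the derivative. Apart from factors $\prec1$ that carry no derivative in $s,t$, each term is a product of factors of two kinds.

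- The first kind is a derivative of $\xi_{ef}$ of positive order, or a derivative of $\sqrt m\langle\theta_e,w\rangle\langle\theta_f,w\rangle$ of any order. With orders $(h,h')$, it is $\prec D^{-(\bar h+\bar h'-1)/2}$. Here $(\bar h+\bar h'-1)/2\ge(h+h')/4$, with equality only if $h=h'=1$.
- The second kind is a factor $\langle\theta_e^{(h)},w\rangle$ from the second part of (5). It is $\prec D^{-\bar h/2}$, and $\bar h/2>h/4$.

The orders add up to $2j$, and all exponents are multiples of $1/2$. A term is therefore $\prec D^{-(j+1)/2}$ unless all its factors are of the first kind with $h=h'=1$. Such terms arise by matching the $s$-derivatives with the $t$-derivatives, in $j!$ ways, and choosing the pair that acts on the factor containing $w$, in $j$ ways. Their sum is
$$
j\cdot j!\;\partial_{ac}^j\Omega(\xi)\;m^{j/2}\langle\theta_a',\theta_c'\rangle^{j-1}\langle\theta_a',w\rangle\langle\theta_c',w\rangle.\tag{8}
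$$

Since $\langle v_a+su_a,u_a\rangle\prec1$, differentiating $\Theta$ gives $\|\theta_a'-\chi_au_a/\sqrt D\|\prec D^{-1}$, and likewise for $c$. Also, $\|\xi-\xi^\circ\|\prec D^{-1/2}$ by (6). Making these three replacements changes (8) by $\prec D^{-(j+1)/2}$.

Now $(\chi_a,\chi_c,\xi^\circ)$ is independent of $(u_a,y_a^\circ,u_c,y_c^\circ)$, and
$$
\mathbb E\big[y_a^\circ y_c^\circ\langle u_a,u_c\rangle^{j-1}\langle u_a,w\rangle\langle u_c,w\rangle\big]=w^\top\Lambda w.
$$
The weight in (7) has total mass $1/j!^2$, which gives (c). ∎

### 3.3 The Perturbation

The perturbation $\Delta$ may depend on the whole input, so the preceding cancellation does not apply to it. Concentration nevertheless gains a factor $D^{-1/2}$ over Lemma 3(a). This gain will let us keep the exponent $\ell/2$ when estimated directions are reused.

**Lemma 4.** *Under Assumption 3 with $j\ge2$, for $a\ne c$ and $i\ne c$,*
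$$
|\mathbb E[\Delta_a\Delta_c\psi]|\le C\delta^2D^{-1},\qquad\big\|\mathbb E[y_a\Delta_c\Psi w\mid z_i]\big\|_{L^2}\le C\delta D^{-1/2}.
$$

*Proof.* The second part of (5) contributes $\prec D^{-1}$ to $\psi$ and $\prec D^{-1/2}$ to $\Psi w$, so Hölder's inequality handles it. Put $\eta_e=\sqrt m\langle\theta_e,w\rangle\prec1$ and $F=\partial_{ef}\Omega$. It remains to treat the terms $m^{-1/2}F(\xi)\eta_e\eta_f$ of $\psi$ and $F(\xi)\eta_f\theta_e$ of $\Psi w$.

Testing against unit vectors and using (4) shows that every scalar $g\in L^2$ satisfies
$$
\|\mathbb E[g\,\theta_e]\|\le CD^{-1/2}\|g\|_{L^2}.\tag{9}
$$
This also holds conditionally on any observation other than $z_e$.

Suppose that $g$ does not depend on $z_c$, and let $G(x)=\mathbb E[gF(\xi)\mid x_c=x]$. Then
$$
\nabla G(x)=\sqrt m\sum_{b\ne c}\Theta'(x)^\top\,\mathbb E\big[g\,\partial_{cb}F(\xi)\,\theta_b\mid x_c=x\big].
$$
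By (9), this has norm at most $CD^{-1/2}\|g\|_{L^2}$. Assumption 2 yields
$$
\|G(x_c)-\mathbb EG(x_c)\|_{L^2}\le CD^{-1/2}\|g\|_{L^2}.\tag{10}
$$

Let $g_c$ be either $\Delta_c$ or $\Delta_c\eta_c$. Then $\|g_c\|_{L^2}\le C\delta$ and $|\mathbb Eg_c|\le C\delta D^{-1/2}$. Indeed, $\Delta_c$ is centred and uncorrelated with $x_c$, while $\chi(\|x_c\|^2/D)$ differs from its mean by $\prec D^{-1/2}$. Together with (10), this gives
$$
|\mathbb E[g_c\,g\,F(\xi)]|\le C\delta D^{-1/2}\|g\|_{L^2}.\tag{11}
$$

For the first claim, write $\Delta_a\Delta_c\eta_e\eta_f=g_cg$ with $\|g\|_{L^2}\le C\delta$, and apply (11).

For the second claim, the conditional form of (9) suffices when $e\ne i$. When $e=i$, take $\theta_i$ outside the conditional expectation, and also $y_a$ if $a=i$. What remains is $\mathbb E[g_cgF(\xi)\mid x_i]$, where $g\prec1$ and $g_cg$ does not depend on $z_i$. Its mean is bounded by (11). Its standard deviation is bounded by (10), applied with $i$ in place of $c$ and $g_cg$ in place of $g$. ∎

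### 3.4 Bias and Variance of the Gradient

**Proposition 1.** *Choose $p$ large enough in terms of $\ell$, and then $\gamma$ small enough in terms of $K,\ell,p$. Suppose that Assumption 3 holds, $n\ge p$, and $D$ exceeds a constant. There is a deterministic $\lambda\ge D^{-j/2}/C$ such that $Z=\widehat G/\lambda-\Lambda$ satisfies, for every unit vector $w$,*
$$
\|\mathbb EZ\|_{\rm op}\le C\Big(D^{-1/2}+\frac{D^{j/2}}n+\delta+\delta^2D^{j/2-1}\Big),\tag{12}
$$
$$
\|(Z-\mathbb EZ)w\|_{L^2}\le C\Big(\frac1D+\sqrt{\frac Dn}+\frac{D^{j/2}}n+\frac{\delta D^{(j-1)/2}}{\sqrt n}+\frac{D^{j/2+1}}{\sqrt N}\Big).\tag{13}
$$

*Proof.* The kernel of $U$ in Lemma 1 equals $y_1^2+\sum_{a<c}y_ay_c\,\omega_{ac}$, where
$$
\begin{aligned}
\omega_{1c}&=-\mathbf 1\{c\text{ is one of the two nearest neighbours of }1\},\\
\omega_{ac}&=\mathbf 1\{a,c\text{ are the two nearest neighbours of }1\}\qquad(a\ge2).
\end{aligned}
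$$
Let $\Omega_{ac}$ and $\Psi_{ac}$ be given by Lemma 2. The operator $\mathcal G$ annihilates $y_1^2$. Hence, up to an error $\prec D^{-B}$ with $B$ as large as we wish, $\mathcal G[U]$ is the U-statistic with kernel
$$
V=\sum_{a<c}y_ay_c\Psi_{ac}.
$$

By Lemmas 2 and 3(a), $\|\tau\mathcal G[U']w\|_{L^2}\le C/n$. Since $0\le L\le4$ and $\mathbb E\|(A^\top A-mI)w\|^2=m(D+1)$, the centred Monte Carlo error in $\widehat Gw$ is at most $CD/\sqrt N$ in $L^2$. It remains to study the U-statistic with kernel $V$.

*Variance.* The variance formula of Hoeffding (1948), applied coordinatewise to the symmetrised kernel, bounds the variance of its product with $w$ by
$$
\frac Cn\max_i\|\mathbb E[Vw\mid z_i]\|_{L^2}^2+\frac C{n^2}\|Vw\|_{L^2}^2.
$$
The last norm is bounded by Lemma 3(a). Each pair in $V$ has an index other than $i$; call it $c$ and split $y_c=y_c^\circ+\Delta_c$. Lemmas 3(b) and 4 give
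$$
\|\mathbb E[Vw\mid z_i]\|_{L^2}\le C\big(D^{-(j-1)/2}+\delta D^{-1/2}\big).
$$
For $j=1$, this follows directly from Lemma 3(a).

*Mean.* Expand $y_ay_c$ in $\mathbb E[w^\top Vw]$. Terms with one factor $\Delta$ are $O(\delta D^{-j/2})$ by Lemma 3(b). Terms with two such factors are $O(\delta^2/D)$ for $j\ge2$ by Lemma 4, and $O(\delta^2D^{-1/2})$ for $j=1$ by Lemma 3(a). Lemma 3(c) treats the remaining terms and leads us to set
$$
\lambda=-(1-\tau)\frac{(\sqrt m/D)^j}{(j-1)!}\sum_{a<c}\mathbb E\big[(\chi_a\chi_c)^j\,\partial_{ac}^j\Omega_{ac}(\xi^\circ)\big].\tag{14}
$$
Since $\mathbb EZ$ is symmetric, its operator norm is determined by its quadratic form. Thus (12) and (13) follow once $\lambda\ge D^{-j/2}/C$.

*Positivity.* We have $\mathbb E\|\xi^\circ\|\le C\sqrt{m/D}$ by (4). Also, $\mathbb E\chi_1^j\ge1/C$, because $\mathbb E\|v\|^2\le CD$. The sum in (14) equals
$$
(\mathbb E\chi_1^j)^2\sum_{a<c}\partial_{ac}^j\Omega_{ac}(0)+O\big(\sqrt{m/D}\big),\tag{15}
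$$
and none of these constants depends on $\gamma$.

Set $\xi_{ac}=s$ and all other coordinates to zero, and let $m\to\infty$ in the Gaussian model defining $\Omega_{ac}$. The cosines with the first column, multiplied by $\sqrt m$, converge in law to independent standard normal variables $W_2,\dots,W_p$, except that $W_c$ is shifted by $s$ when $a=1$. Therefore $\Omega_{ac}$ tends to a constant if $a\ge2$, whereas
$$
\Omega_{1c}\to-\mathbb E\big[e^{sW_c-s^2/2}\,\mathbf 1\{W_c\text{ is one of the two largest}\}\big].
$$
Derivatives of every order are bounded uniformly in $m$, so they converge too, by the Arzelà–Ascoli theorem. Let $\mathrm{He}_j$ be the monic Hermite polynomial, and let $W_{(1)},W_{(2)}$ be the two largest variables. Then
$$
-\sum_{a<c}\partial_{ac}^j\Omega_{ac}(0)\to\mathbb E\big[\mathrm{He}_j(W_{(1)})+\mathrm{He}_j(W_{(2)})\big].
$$

As $p$ grows, both order statistics increase to infinity almost surely. The negative part of the integrand is dominated by $C_j(1+|W_2|+|W_3|)^j$. By Fatou's lemma, the expectation exceeds $1$ for all $j\le\ell$ once $p$ is large. For small $\gamma$ and large $D$, expression (15) is then at most $-1/C$. Since $1-\tau\ge2/(p+1)$, the bound on $\lambda$ follows. ∎

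Ignoring the other terms, the gradient has a signal of size $D^{-j/2}$ and noise of size $1/n$ in each direction. The noise of order $n^{-1/2}$ is suppressed by the same cancellation that makes the signal small. This is the source of the threshold $D^{j/2}$.

## 4 Learning the Metric by LOOCV

### 4.1 Discarding Directions

Proposition 1 controls the noise in each fixed direction, but it allows a few large noise eigenvalues. We therefore keep half of the directions at a time, in the spirit of recursive feature elimination (Guyon et al., 2002). Each step minimises the linearised score over projections of the prescribed rank.

**Algorithm 1.** Let $D_t=\lceil d/2^t\rceil$, and let $t_*$ be the first $t$ with $D_t\le\sqrt d$. Take disjoint batches of sizes $n_t=\lfloor2^{-t/2}n/8\rfloor$ for $t<t_*$, and $n_{t_*}=\lfloor n/2\rfloor$. Set $F_0=\mathbb R^d$. For $t=0,\dots,t_*$:

1. Project the inputs of batch $t$ onto $F_t$, and compute $\widehat G$ in (3) in orthonormal coordinates of $F_t$.
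2. Let $F_{t+1}$ be spanned by the eigenvectors with the $D_{t+1}$ largest eigenvalues, or the $r$ largest if $t=t_*$.

Return the projection $\widehat P$ onto $F_{t_*+1}$.

**Theorem 1.** *Let Assumption 3 hold in dimension $d$, and choose $p,\gamma$ as in Proposition 1. If $d$ exceeds a constant and $n\ge d$, then*
$$
\mathbb E\|T-\widehat P^{\otimes j}T\|^2\le C\Big(d^{-1/4}+\sqrt{\frac dn}+\frac{d^{j/2}}n+\frac{d^{j/2+1}}{\sqrt N}+\delta\log d+\delta^2d^{j/2-1}\Big).
$$

*Proof.* Put $T_t=P_{F_t}^{\otimes j}T$ and $Q_t=P_{F_t}-P_{F_{t+1}}$. Given $F_t$, the projected batch satisfies Assumption 3 with tensor $T_t$. Let $\Lambda_t$ and $Z_t$ be the corresponding matrices.

For any projection $P$, the operator $I-P^{\otimes j}$ is at most the sum of the $j$ operators that apply $I-P$ to one tensor factor. Hence
$$
\|T-\widehat P^{\otimes j}T\|^2=\sum_t\big(\|T_t\|^2-\|T_{t+1}\|^2\big)\le j\sum_t\operatorname{tr}(Q_t\Lambda_t).\tag{16}
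$$

Let $t<t_*$, and let $\varepsilon_t$ be the sum of the right sides of (12) and (13) at $(D_t,n_t)$. Let $\sigma$ be the positive part of the largest discarded eigenvalue of $H=\Lambda_t+Z_t$. If $\sigma>0$, at least $D_t/2$ eigenvalues are at least $\sigma$. Therefore
$$
\mathbb E\sigma\le\sqrt{2/D_t}\;\mathbb E\|H\|\le C(D_t^{-1/2}+\varepsilon_t)\le C\varepsilon_t.
$$
Let $w$ be a unit eigenvector of $\Lambda_t$ with eigenvalue $\nu>0$. Since $Q_t$ commutes with $H$,
$$
\nu\|Q_tw\|^2=\langle Q_tw,HQ_tw\rangle-\langle Q_tw,Z_tw\rangle\le\sigma+\|Z_tw\|.
$$
An orthonormal eigenbasis contains at most $r$ such vectors, and they are fixed given $F_t$. Thus $\mathbb E\operatorname{tr}(Q_t\Lambda_t)\le C\varepsilon_t$.

We now sum over $t<t_*$, using $D_t\asymp2^{-t}d$ and $n_t\asymp2^{-t/2}n$.

- The terms $D_t^{-1/2}$ and $D_t^{-1}$ sum to $O(d^{-1/4})$.
- The terms $\sqrt{D_t/n_t}$ and $D_t^{j/2+1}/\sqrt N$ decrease geometrically. So does $D_t^{j/2}/n_t$ if $j\ge2$, and for $j=1$ it is at most $\sqrt{D_t/n_t}$.
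- The terms $\delta+\delta^2D_t^{j/2-1}$ sum to $O(\delta\log d+\delta^2d^{j/2-1})$.
- The term $\delta D_t^{(j-1)/2}/\sqrt{n_t}$ is at most $\delta^2D_t^{j/2-1}+D_t^{j/2}/n_t$.

At $t=t_*$, the retained projection maximises $\operatorname{tr}(P(\Lambda_t+Z_t))$ among projections $P$ of rank $r$. Comparing with one whose range contains that of $\Lambda_t$ gives $\operatorname{tr}(Q_t\Lambda_t)\le2r\|Z_t\|_{\rm op}$. The expectation of $\|Z_t\|_{\rm op}$ is at most the right side of (12) plus $\sqrt{D_t}$ times that of (13). Since $D_t\asymp\sqrt d$ and $n_t\asymp n$, this is also within the stated bound. Substitution in (16) completes the proof. ∎

For many models, Algorithm 1 on the raw data already suffices. Suppose that $y$ is real, $j$ is the first order with $T\ne0$, and $\Lambda$ has rank $\dim S$. This covers every non-constant regression function with $\dim S=1$. Then $\delta=0$, and $\operatorname{tr}((I-\widehat P)\Lambda)\le\|T-\widehat P^{\otimes j}T\|^2$. So $S$ is recovered when $n\gg d^{\max(1,j/2)}$ and $N\gg d^{j+2}$.

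### 4.2 Finding All Relevant Directions

In general, some directions can be detected only with the help of others. Following Damian et al. (2025) and Diakonikolas et al. (2025), we let the output depend on the directions already found. This creates low-order correlations that could hide the next signal. For Gaussian inputs, Hermite polynomials remove them. As the input distribution is unknown here, we mix observations instead and use the additivity of cumulants.

For a function $\varphi(x,y)\in[-1,1]$, define the symmetric cumulant tensors $\kappa_h(\varphi)$ by
$$
G_\varphi(z):=\frac{\mathbb E[\varphi\,e^{\langle z,x\rangle}]}{\mathbb E\,e^{\langle z,x\rangle}}=\sum_{h\ge0}\frac{\langle\kappa_h(\varphi),z^{\otimes h}\rangle}{h!}\qquad\text{for small }z.\tag{17}
$$
If $\varphi$ depends only on $(u,y)$, Assumption 1 gives $\kappa_h(\varphi)\in S^{\otimes h}$. From $j+1$ independent observations, form one mixed observation
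$$
\tilde x=\sum_{i=0}^ji\,x_i,\qquad\tilde y=2^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\varphi(x_i,y_i).\tag{18}
$$

**Lemma 5.** *Under Assumption 2, we have $|\tilde y|\le1$ and*
$$
\mathbb E[\tilde y\,\tilde x^{\otimes h}]=0\quad(0\le h<j),\qquad\mathbb E[\tilde y\,\tilde x^{\otimes j}]=2^{-j}j!\,\kappa_j(\varphi).
$$
*Moreover, $\tilde x$ satisfies Assumption 2 with constant $j^2K$.*

*Proof.* The coefficients in $\tilde y$ have absolute values summing to one. By independence,
$$
\mathbb E[\tilde y\,e^{\langle z,\tilde x\rangle}]=\mathbb E[e^{\langle z,\tilde x\rangle}]\cdot2^{-j}\sum_{i=0}^j(-1)^{j-i}\binom jiG_\varphi(iz).
$$
The sum $\sum_i(-1)^{j-i}\binom jii^h$ is zero for $h<j$ and equals $j!$ for $h=j$. Comparing Taylor coefficients gives the moment identities.

Clearly $\tilde x$ is centred and $\operatorname{Cov}(\tilde x)\succeq\operatorname{Cov}(x)$. For a $1$-Lipschitz $F$, reveal $x_1,\dots,x_j$ in turn. The $i$-th martingale difference of $F(\tilde x)$ has $L^q$ norm at most $iKq$, and the triangle inequality finishes the proof. ∎

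We take $\varphi$ to be a random Fourier feature (Rahimi and Recht, 2007). We also follow Algorithm 1 by one tensor power step, which sharpens the estimate before it is reused.

**Algorithm 2.** Divide the data into $r\ell+1$ equal parts, reserving the last for prediction. For $t=1,\dots,r\ell$, let $j$ cycle through $1,\dots,\ell$, and construct $b_t\in\mathbb R^d$ as follows.

1. Draw independent standard normal $s\in\mathbb R^M$ and $\zeta_0,\dots,\zeta_{t-1}\in\mathbb R$. Set
$$
\varphi_t(x,y)=\cos\Big(\zeta_0+\langle s,y\rangle+\sum_{i=1}^{t-1}\zeta_i\langle b_i,x\rangle\Big).
$$
2. Turn part $t$ of the data into independent mixed observations by (18). Apply Algorithm 1 to half of them to obtain $\widehat P_t$.
3. Draw $g_t\sim\mathcal N(0,I_d)$. Let $b_t$ be the average of $\tilde y\,\langle\widehat P_tg_t,\tilde x\rangle^{j-1}\tilde x$ over the other half.

Return the projection $\widehat P$ onto the $r$ leading eigenvectors of $\sum_tb_tb_t^\top$.

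The algorithm evaluates $L$ a total of $O(N\log d)$ times. Its running time is polynomial in $n$, $d$ and $N$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and the leap is at most $\ell$. There are $p$ and $\gamma$, depending only on $K,r,\ell$, with the following property. If $d\to\infty$ with*
$$
\frac n{d^{\ell/2}+d\log^2d}\to\infty\qquad\text{and}\qquad\frac N{d^{\ell+2}}\to\infty,
$$
*then Algorithm 2 satisfies $\|(I-\widehat P)P_S\|_{\rm op}\to0$ in probability.*

*Proof.* We compare the algorithm with an ideal process that uses the same Gaussian draws. Let $\varphi_t^*$ be $\varphi_t$ with each $b_i$ replaced by $b_i^*$, and define recursively
$$
b_t^*=2^{-j}j!\;\kappa_j(\varphi_t^*)(g_t,\dots,g_t,\cdot)\in S.
$$
In coordinates of $S$, the law of this process does not depend on $d$.

*Step 1: the ideal vectors span $S$ almost surely.* Suppose that their span at the start of a cycle is $R\ne S$, and put $Q=P_S-P_R$. Let $j\le\ell$ be the least degree for which (1) holds, and let $\pi$ be such a polynomial, centred. Suppose that the span is still $R$ when the cycle reaches order $j$, at time $t$.

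By minimality, $\varphi_t^*$ is uncorrelated with all polynomials in $Qx$ of degree less than $j$. Restricting (17) to the range of $Q$ gives
$$
Q^{\otimes j}\kappa_j(\varphi_t^*)=\operatorname{Cov}\big(\varphi_t^*,(Qx)^{\otimes j}\big).\tag{19}
$$
Consider the function
$$
(s,b)\mapsto\mathbb E\big[\pi(Qx)\,e^{\mathrm i(\langle s,y\rangle+\langle b,x\rangle)}\big],\qquad(s,b)\in\mathbb R^M\times R.
$$
It is real analytic, because $(u,y)$ has an exponential moment. It is not identically zero, by (1) and uniqueness of Fourier transforms. It is therefore nonzero almost everywhere.

The vector $\sum_{1\le i<t}\zeta_ib_i^*$ is a non-degenerate Gaussian on $R$, and the phase $\zeta_0$ has a density. Hence (19) is almost surely nonzero. Then $Qb_t^*$ is a nonzero polynomial in $g_t$, so $b_t^*\notin R$ almost surely. Every cycle thus enlarges the span until it equals $S$, and $r$ cycles suffice.

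*Step 2: the algorithm follows the ideal process.* We prove by induction on $t$ that
$$
\|P_{S^\perp}b_t\|=O_P\big(\sqrt{d/n}\big),\qquad\|b_t-b_t^*\|\to0\ \text{in probability}.\tag{20}
$$

Condition on the earlier rounds and on the current $s,\zeta$. Let $\varphi_t^\circ$ be $\varphi_t$ with each $b_i$ replaced by $P_Sb_i$. Let $y^\circ$ be the output (18) formed from $\varphi_t^\circ$, and put $\Delta=\tilde y-y^\circ$. The vector $P_{S^\perp}\tilde x$ is independent of $(P_S\tilde x,y^\circ)$.

Apply Lemma 5 to both $\varphi_t$ and $\varphi_t^\circ$. Since cosine is Lipschitz, the mixed data satisfy Assumption 3 with constant $r\ell^2K$ and
$$
T=2^{-j}j!\,\kappa_j(\varphi_t^\circ),\qquad\delta=\min\Big(2,\;C\sum_{i=1}^{t-1}|\zeta_i|\,\|P_{S^\perp}b_i\|\Big)=O_P\big(\sqrt{d/n}\big).
$$
Choose $p,\gamma$ as in Proposition 1 for this constant. Both $\delta\log d$ and $\delta^2d^{j/2-1}=O_P(d^{j/2}/n)$ tend to zero in probability. Theorem 1 and the conditional Markov inequality give
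$$
\|T-\widehat P_t^{\otimes j}T\|\to0\quad\text{in probability}.\tag{21}
$$

Put $w=\widehat P_tg_t$, so that $\|w\|=O_P(1)$. Given $w$, each summand of $b_t$ has second moment at most $Cd\|w\|^{2j-2}$. The sampling error of $b_t$ is therefore $O_P(\sqrt{d/n})$. By Lemma 5, its conditional mean is
$$
T(w,\dots,w,\cdot)+\mathbb E\big[\Delta\,\langle w,\tilde x\rangle^{j-1}\tilde x\big].
$$
The first vector lies in $S$. The second has norm at most $C\delta\|w\|^{j-1}$, as Hölder's inequality shows on testing against unit vectors. This proves the first part of (20).

The tensor $T-(\widehat P_t^{\otimes(j-1)}\otimes I)T$ tends to zero by (21). It is supported on a subspace of dimension at most $2r$, and both the tensor and this subspace are independent of $g_t$. Hence
$$
T(w,\dots,w,\cdot)-T(g_t,\dots,g_t,\cdot)\to0\quad\text{in probability}.
$$
By the induction hypothesis, $\varphi_t^\circ-\varphi_t^*\to0$ in $L^2$ of the law of $(u,y)$, in probability. The map $\kappa_j$ is a bounded linear map from this space to $S^{\otimes j}$. This proves the second part of (20).

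*Step 3.* By (20), $\sum_tb_tb_t^\top-\sum_tb_t^*b_t^{*\top}\to0$ in probability. By Step 1, the second matrix has range $S$ almost surely, and its least positive eigenvalue has a law that does not depend on $d$. Continuity of spectral projections across an eigenvalue gap proves the theorem. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\hat\mu$ be $k$-NN regression on the reserved data, with distance $\|\widehat P(x-x')\|$. If $k\to\infty$ and $k/n\to0$, then $\mathbb E\|\hat\mu(x)-\mu(x)\|^2\to0$ for a new input $x$.*

*Proof.* By Assumption 1, $\mu(x)$ is a function of $u$. Given $\epsilon>0$, take a bounded Lipschitz function $g$ on $S$ with $\mathbb E\|\mu(x)-g(u)\|^2\le\epsilon$, and put $\mu_0(x)=g(P_S\widehat Px)$. Theorem 2 gives $\mathbb E\|\mu-\mu_0\|^2\le2\epsilon+o(1)$.

Let $\mu_1=\mathbb E[y\mid\widehat P,\widehat Px]$. By orthogonality, the same bound holds for $\mu-\mu_1$ and $\mu_1-\mu_0$. Split each training output as $(y-\mu_1)+(\mu_1-\mu_0)+\mu_0$, and average over the neighbours of $x$.

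The first average has mean square at most $1/k$.

For the second, we use the inequality of Stone (1977). It states that, in $\mathbb R^r$, the expected average of a nonnegative function over the $k$ neighbours of a new point is at most $C_r$ times the mean of that function. The second average therefore has mean square at most $C_r(2\epsilon+o(1))$.

For the third, cover a large ball in the range of $\widehat P$ by $J$ disjoint cells of small diameter. By exchangeability, the probability that $\widehat Px$ lies in a cell with fewer than $k$ training points is at most $CJk/n$. Since $\mathbb E\|\widehat Px\|^2\le C$, the distance to the $k$-th neighbour tends to zero in probability. The third average thus differs from $\mu_0(x)$ by $o(1)$ in $L^2$.

Letting $\epsilon\to0$ completes the proof. ∎

## 5 Discussion on the Leap and the Assumptions

Finiteness of the leap is not an extra restriction. Choose $S$ minimal in Assumption 1, and let $R\subsetneq S$. Suppose that (1) fails for every polynomial. Since $u$ has an exponential moment, the joint characteristic function of $(P_S-P_R)x$ and $(y,P_Rx)$ then factorises. So $R$ also satisfies Assumption 1, which contradicts minimality. Hence some covariance
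$$
\operatorname{Cov}\big(e^{\mathrm i(\langle s,y\rangle+\langle b,P_Rx\rangle)},\,((P_S-P_R)x)^{\otimes j}\big)
$$
is nonzero. This condition is open in $P_R$, so compactness gives one degree bound for all $R$.

For standard Gaussian inputs, Damian et al. (2025) define the generative leap $k^\star$ as the largest of the minimal degrees in (1) along a particular chain $\{0\}=S_0\subset S_1\subset\dots\subset S$. Thus $k^\star$ is at most our leap. Conversely, given $R\subsetneq S$, take $i$ with $S_i\subseteq R$ and $S_{i+1}\not\subseteq R$. By their construction, a function of $(y,P_{S_i}x)$ correlates with a product Hermite polynomial of degree at most $k^\star$ that has positive degree in $P_{R^\perp}x$. Moving its factors in $P_Rx$ into that function gives (1). The two definitions therefore agree.

They show that, for any $\eta>0$, polynomials of degree $O(\log^2d)$ cannot detect the hardest step from $d^{k^\star/2-\eta}$ observations. In this sense, the exponent in Theorem 2 cannot be improved even when the input distribution is known. This is evidence about efficient algorithms, and not an unconditional lower bound.

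Several limitations remain. Independence of $v$ and $(u,y)$ is essential to our proof. The tuning constants require upper bounds on $K$, $r$ and $\ell$, and the convergence in Theorem 2 is not uniform over the law of $(u,y)$. For $\ell\le2$, our general bound exceeds the Gaussian one by a factor $\log^2d$. We have not optimised the number $N$ of score evaluations, and we make no claim about practical speed. Finally, the method uses LOOCV averaged over $k$, and it need not return a global minimiser of that score.

## 6 Conclusions

LOOCV scores at random metrics contain enough information to learn a good metric, even in dimensions where each of those metrics predicts poorly. Combined with sample mixing and one averaging step per round, they recover every factorising model with concentrated inputs in polynomial time, at the sample exponent known for Gaussian inputs. It remains open whether the score at a single $k$ suffices, and how much dependence between relevant and irrelevant directions can be allowed.

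## References

Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.

Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. *Journal of the Royal Statistical Society B*, 79.

Conn, D. and Li, G. (2017). An oracle property of the Nadaraya–Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Nichani, E., Ge, R., and Lee, J. D. (2023). Smoothing the landscape boosts the signal for SGD: Optimal sample complexity for learning single index models. *NeurIPS*.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

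Goldberger, J., Roweis, S., Hinton, G., and Salakhutdinov, R. (2004). Neighbourhood components analysis. *NIPS*.

Guyon, I., Weston, J., Barnhill, S., and Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Machine Learning*, 46.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19.

Kanagawa, M. (2024). Fast computation of leave-one-out cross-validation for $k$-NN regression. *Transactions on Machine Learning Research*. arXiv:2405.04919.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

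Liitiäinen, E., Corona, F., and Lendasse, A. (2008). On nonparametric residual variance estimation. *Neural Processing Letters*, 28.

Lowe, D. G. (1995). Similarity metric learning for a variable-kernel classifier. *Neural Computation*, 7.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5.

Vempala, S. and Xiao, Y. (2011). Structure from local optima: Factoring distributions and learning subspace juntas. arXiv:1108.3329.

Weinberger, K. Q. and Tesauro, G. (2007). Metric learning for kernel regression. *AISTATS*.

Zhou, W. and Cannings, T. I. (2024). Random-projection ensemble dimension reduction. arXiv:2410.04922.

Zhu, L., Davis, D., Drusvyatskiy, D., and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
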